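\documentclass[11pt]{article}
\usepackage[margin=2.9cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{conj}{Conjecture}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}{Remark}[section]

\newcommand{\ex}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\onem}{\bm{E}}
\newcommand{\onev}{\bm{1}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\At}{\widetilde{A}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\Uh}{\widehat{U}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\Pl}{\mathsf{P}}
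\newcommand{\qb}{\bar{q}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Adv}{Adv}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{On the optimality of semidefinite relaxations\\ for the block model with many communities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a planted partition with many more than $\log n$ communities, the performance of semidefinite programming (SDP) has been known only up to constants, and it has been unclear whether a tighter relaxation could do better. Let $\lambda$ be the signal strength, scaled so that the Kesten--Stigum threshold is $\lambda=1$. We show that the relaxation SDP-1 of Amini and Levina has a sharp exact recovery threshold at $\lambda=2$, whereas a spectral method succeeds for every $\lambda>1$. Our main result identifies this factor as the price of robustness. For every $\lambda<2$ we construct an adversary who only adds edges within communities and deletes edges between them, and whose output is, up to vanishing total variation distance, indistinguishable from an Erd\H{o}s--R\'enyi graph by low-degree polynomials. Under the low-degree conjecture, SDP-1 is therefore optimal, including the constant, among all polynomial-time methods that tolerate such changes. Moreover, no tractable relaxation of the likelihood improves on its threshold, even in the absence of an adversary. The result covers average degrees from polylogarithmic to linear, with up to a small power of the degree as the number of communities. For networks with Gaussian weights we obtain the same threshold, for up to $o(\sqrt n)$ communities, by a reduction from clustering a Gaussian mixture with unknown covariance.
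\end{abstract}

\section{Introduction}
Maximum likelihood estimation (MLE) of communities in the stochastic block model is a search over partitions, and semidefinite programming (SDP) is the standard way to make this search convex. For a planted partition with a bounded number of communities, nothing is lost: the SDP recovers the partition exactly down to the information-theoretic threshold \cite{HWX16a,ABKK,PW}. The situation changes when the number of communities $K$ exceeds the logarithm of the number of nodes $n$. The known guarantees \cite{CX,AL} then ask for much more signal than the MLE needs, and for the usual SDP this is unavoidable \cite{HWX16b}. Amini and Levina \cite{AL} compared several relaxations in this regime and proposed a tighter one, SDP-1, which performed best in their experiments. This raises the question of how much can be gained by tightening further.

A second question concerns robustness, which is one of the main reasons for using an SDP. A relaxation that recovers the partition continues to do so after arbitrary \emph{monotone} changes, that is, additions of edges within communities and deletions of edges between them \cite{BS,FK}. For bounded $K$, robust exact recovery is therefore no harder than exact recovery. Moitra, Perry and Wein \cite{MPW} showed that monotone changes do move the threshold for partial recovery of two communities. They asked for the optimal adversary, and suggested that the performance of SDP might indicate where the robust threshold lies.

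In this paper we address both questions for exact recovery of many communities, and find that they have the same answer. Measure the signal strength $\lambda$ in units of the Kesten--Stigum threshold. The MLE succeeds, robustly, for every fixed $\lambda>0$. A spectral method succeeds for $\lambda>1$. We show that SDP-1 succeeds for $\lambda>2$ and fails for $\lambda<2$. Our main theorem is that for every $\lambda<2$, a monotone adversary can hide the communities from all low-degree polynomial tests. If these tests capture polynomial-time computation for the graphs in question, then robustness costs exactly a factor of four in the signal-to-noise ratio $\lambda^2$, and SDP-1 already has the best threshold that a tractable relaxation can have.

The statement about polynomials is unconditional. Its extension to all efficient algorithms rests on the low-degree conjecture \cite{Hop,KWB}. We also give a reduction that does not use this conjecture. It starts from a Gaussian mixture problem whose presumed hardness involves no sharp constant, and it yields the threshold $2$ for networks with Gaussian weights.

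The adversary uses two ideas. With many communities, there is enough room among monotone changes to cancel most of the random fluctuation in the number of edges from each node to each community. The community indicators then become approximate eigenvectors inside the bulk of the spectrum, as in the spectral planting of \cite{BKW,BBKMW}. This still leaves an excess of short cycles, which grows with $K$. The adversary removes the excess by planting random decoy eigenvectors, whose eigenvalues are given by roots of unity. The resulting bound holds for every $K\ge2$ in our range, so it also gives low-degree evidence that the spectral bounds on the minimum bisection and maximum cut of an Erd\H{o}s--R\'enyi graph cannot be improved efficiently.

Section~\ref{sec:model} describes the model and Section~\ref{sec:relax} the relaxations. The results are stated and compared with earlier work in Section~\ref{sec:results}. Section~\ref{sec:quiet} constructs the adversary and proves the main theorem. The reduction is given in Section~\ref{sec:weighted}, and Section~\ref{sec:discuss} discusses what remains open. The remaining proofs are in the appendices.

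\medskip
\textbf{Notation.} We write $\onev$ and $\onem$ for the vector and the $n\times n$ matrix of ones, and $\ip{A,X}=\tr(AX)$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. Unordered pairs of distinct nodes are denoted by $e$ and $f$, and $G(n,q)$ is the Erd\H{o}s--R\'enyi model. The relation $a\ll b$ means $a/b\to0$, and ``w.h.p.'' means with probability tending to one as $n\to\infty$. Constants implied by $O(\cdot)$ may depend on parameters that are held fixed.

\section{The block model and monotone adversaries}\label{sec:model}
Let $n=Km$. A \emph{cluster matrix} is the $n\times n$ zero-one matrix indicating which pairs of nodes share a block, in a partition into $K$ blocks of size $m$. In the balanced planted partition model, a cluster matrix $X_0$ is drawn uniformly. The entries $A_{ij}$, $i<j$, of the adjacency matrix are then independent Bernoulli variables, with mean $p$ if $[X_0]_{ij}=1$ and mean $q$ otherwise. We set $A_{ii}=0$ and assume $q<p$ and $q\le1/2$. Define
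\begin{equation}\label{eq:lambda}
 \sigma^2=q(1-q),\qquad d=n\sigma^2,\qquad \lambda=\frac{m(p-q)}{\sqrt d}.
\end{equation}
Throughout, $\lambda$ is fixed, while $K$ and $q$ may depend on $n$. Note that
\begin{equation}\label{eq:gap}
 p-q=\frac{\lambda K\sigma}{\sqrt n}=\frac{\lambda K\sigma^2}{\sqrt d}.
\end{equation}
The average degree is of order $d$, and $\lambda=1$ is the Kesten--Stigum threshold \cite{DKMZ}.

\begin{defn}
A matrix $\At$ is a \emph{monotone modification} of $A$ if $\At_{ij}\ge A_{ij}$ within communities and $\At_{ij}\le A_{ij}$ between communities. A \emph{monotone adversary} is a randomized rule that maps $(A,X_0)$ to an adjacency matrix of this kind. An algorithm achieves \emph{robust exact recovery} if, for every monotone adversary, it returns $X_0$ from $\At$ w.h.p.
\end{defn}

\section{Relaxations of the MLE}\label{sec:relax}
The MLE maximizes $\ip{A,X}$ over cluster matrices. By a \emph{relaxation} we mean the maximization of the same objective over a set $\Xc\subset[0,1]^{n\times n}$ that contains all cluster matrices. We call it \emph{tractable} if a maximizer can be computed, to entrywise accuracy $1/3$, in polynomial time. In the terminology of \cite{AL}, the two relaxations of main interest have the feasible sets
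\begin{align*}
 \text{SDP-1:}&\quad X\succeq0,\quad X\ge0,\quad \diag(X)=\onev,\quad X\onev=m\onev,\\
 \text{SDP-2:}&\quad X\succeq0,\quad 0\le X\le1,\quad \tr(X)=n,\quad \ip{\onem,X}=nm.
\end{align*}
The second is due to Chen and Xu \cite{CX}, and its feasible set contains that of the first. Our definition also allows triangle inequalities and projections of sum-of-squares relaxations. All of these are automatically robust.

\begin{lem}[\cite{FK,AL}]\label{lem:monotone}
If $X_0$ is the unique solution of a relaxation with input $A$, then it is the unique solution for every monotone modification $\At$ of $A$.
\end{lem}
\begin{proof}
For $X\in[0,1]^{n\times n}$, every term of $\ip{\At-A,X_0-X}$ is nonnegative.
\end{proof}

It is convenient to center and scale the objective as
\[
 \val_q(A,X)=\frac{\ip{A-q(\onem-I),X}}{n\sqrt{nq(1-q)}}.
\]
On the feasible set of SDP-2 this is an increasing affine function of $\ip{A,X}$. In the regimes considered below, Chebyshev's inequality gives $\val_q(A,X_0)=\lambda+o(1)$ w.h.p.

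\section{Threshold and optimality results}\label{sec:results}
When $\log n\ll K\ll\sqrt d$, the MLE recovers $X_0$ for every fixed $\lambda>0$ \cite{CX}, and it does so robustly by Lemma~\ref{lem:monotone}. All thresholds in this section are therefore computational. We first locate the threshold of the two SDPs.

\begin{thm}[Threshold of SDP-1 and SDP-2]\label{thm:sdp}
Assume $\log n\ll K\ll\sqrt d/\log n$.
\begin{itemize}
\item[(a)] If $\lambda>2$, then w.h.p.\ $X_0$ is the unique solution of both SDP-1 and SDP-2, for every monotone modification of $A$.
\item[(b)] If $\lambda<2$, then w.h.p.\ $X_0$ is not a solution of either SDP with input $A$.
\end{itemize}
\end{thm}

Without an adversary, one can do better by giving up on relaxations.

\begin{prop}\label{prop:spectral}
If $\log n\ll K\le d^{1/5}$ and $\lambda>1$, then a polynomial-time algorithm that knows the parameters recovers $X_0$ from $A$ w.h.p.
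\end{prop}

These two results are proved in Appendices~\ref{app:sdp} and~\ref{app:spectral}. Our main result concerns the gap between them. For a law $\Pl$ on graphs, define its degree-$D$ advantage over $G(n,q)$ by
\[
 \Adv_D(\Pl;q)=\sup_{\deg h\le D}\ \frac{\ex_{\Pl}\,h(A)}{\big(\ex_{G(n,q)}\,h(A)^2\big)^{1/2}},
\]
where $h$ ranges over polynomials in the entries of $A$. Expanding in the orthonormal basis indexed by sets $H$ of pairs gives
\begin{equation}\label{eq:adv}
 \Adv_D(\Pl;q)^2=\sum_{|H|\le D}\Big(\ex_{\Pl}\prod_{e\in H}\frac{A_e-q}{\sigma}\Big)^2 .
\end{equation}
The empty set contributes $1$. If the advantage is $1+o(1)$, then the mean of every polynomial of degree at most $D$ differs between the two models by a vanishing fraction of its standard deviation under $G(n,q)$.

\begin{thm}[Hiding the communities below the SDP threshold]\label{thm:main}
There is a universal constant $c>0$ with the following property. Let $\lambda\in(0,2)$ and $\log n\,\log\log n\ll K\le d^{\,c}$. Then there are a monotone adversary, a number $\qb=(1-o(1))q$, and a law $\Pl$ invariant under relabeling of the nodes, such that:
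\begin{itemize}
\item[(a)] The law of the adversary's output $\At$ is within $o(1)$ of $\Pl$ in total variation.
\item[(b)] $\Adv_D(\Pl;\qb)=1+o(1)$ for $D=\lfloor d^{\,2c}\rfloor$.
\item[(c)] For a constant $\lambda'\in(\lambda,2)$ and $A^0\sim G(n,\qb)$, w.h.p.\ and uniformly over cluster matrices $X$,
\[
 \val_{\qb}(\At,X)=\lambda'\,\frac{\ip{X,X_0}}{nm}+o(1),\qquad \val_{\qb}(A^0,X)=o(1).
\]
\end{itemize}
\end{thm}

Here $D\ge K^2\gg\log^2n$, and $D$ is a power of $n$ whenever $d$ is. The usual link between polynomials and general algorithms is the following conjecture, which we state for graphs.

\begin{conj}[Low-degree conjecture, after \cite{Hop,KWB}]\label{conj:ld}
Suppose that $\Pl$ is invariant under relabeling and that $\Adv_D(\Pl;q)=O(1)$ for some $D\ge\log^2n$. Draw a graph from $\Pl$, and resample each pair from $\mathrm{Bernoulli}(q)$ with a fixed positive probability. Then no polynomial-time test distinguishes the result from $G(n,q)$ with error probabilities tending to zero.
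\end{conj}

Some broad versions of this conjecture have counterexamples built from error-correcting codes \cite{HW,BHJK}. We use it only for the explicit laws of Section~\ref{sec:construction}.

\begin{cor}[Optimality of SDP-1]\label{cor:opt}
Assume Conjecture~\ref{conj:ld} for the laws of Section~\ref{sec:construction}, and let $\lambda<2$ and $K$ be as in Theorem~\ref{thm:main}.
\begin{itemize}
\item[(a)] No polynomial-time algorithm achieves robust exact recovery. In fact, for any fixed $\epsilon>0$, none returns w.h.p.\ a cluster matrix $\widehat X$ with $\ip{\widehat X,X_0}\ge\epsilon nm$ against the adversary of Theorem~\ref{thm:main}.
\item[(b)] No tractable relaxation has $X_0$ as its unique solution w.h.p., even when there is no adversary.
\end{itemize}
\end{cor}

\subsection{Comparison with other results}
For $K\gg\log n$, the sufficient conditions of \cite{CX,AL} take the form $\lambda\ge C$ for an unspecified constant $C$. Hajek, Wu and Xu \cite{HWX16b} proved that SDP is suboptimal in order in this regime. The boundary case $K\asymp\log n$, which we do not treat, is studied in \cite{ABKK,GFL}. Theorem~\ref{thm:sdp} uses known methods. Part~(a) is the argument of \cite{CX,AL} with a sharp norm bound, and part~(b) adapts the primal construction of Montanari and Sen \cite{MS}. A factor of four between an SDP and the Kesten--Stigum threshold was found by Banks, Kleinberg and Moore \cite{BKM} for refuting colorability of random regular graphs.

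The closest work to Theorem~\ref{thm:main} is that of Bandeira, Kunisky and Wein \cite{BKW} and of Bandeira, Banks, Kunisky, Moore and Wein \cite{BBKMW}. They introduced the idea of hiding a solution in the bulk of the spectrum, and the second paper explains the factor of four through block models in which the degrees into each community are fixed. Their subject is certification, and their low-degree bounds are for Gaussian matrices. For graphs, \cite{BBKMW} gives evidence from belief propagation and the local statistics hierarchy. To our knowledge, three things are new here: a monotone adversary can carry out such a planting; the low-degree bound holds for Erd\H{o}s--R\'enyi graphs; and decoys make the advantage tend to one although $K$ grows. The last point is essential, since the unmodified model with $K\to\infty$ is detected by counting triangles for every fixed $\lambda>0$.

Without an adversary, low-degree evidence for hardness below $\lambda=1$ with growing $K$ is given in \cite{CMSW,DHSS}. With an adversary, the separation in \cite{MPW} is information-theoretic, concerns partial recovery of two communities, and does not locate the robust threshold. Brennan and Bresler \cite{BB} showed, under a variant of the planted clique conjecture, that monotone changes make a single dense community harder to detect. Their result determines exponents rather than constants.

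\section{Hiding a partition in an Erd\H{o}s--R\'enyi graph}\label{sec:quiet}

\subsection{The construction}\label{sec:construction}
Fix $\rho\in(0,1)$ and put $\beta=\rho^2$. Let $K,L\ge2$ and $r=(K-1)L$. Let $q\le1/2$, with $\sigma$ and $d$ as in \eqref{eq:lambda}. We assume
\begin{equation}\label{eq:regime}
 \max\{r,\ D,\ \log n\}\le s:=d^{\,c_0},\qquad r^2\beta^L\to0,
\end{equation}
where $c_0>0$ is a sufficiently small universal constant. In this section and in Appendices~\ref{app:gauss}--\ref{app:corr}, $C$ denotes universal constants that do not depend on $c_0$, and $\Ot(x)$ is a quantity bounded by $s^Cx$ for large $n$.

Choose $v_1,\dots,v_K\in\reals^{K-1}$ with $v_k^Tv_\ell=K1\{k=\ell\}-1$. Then $\sum_kv_k=0$ and $\sum_kv_kv_k^T=KI$. For $1\le a\le r$, define
\begin{equation}\label{eq:angles}
 \phi_a=\frac{2\pi}{L}\Big\lfloor\frac{a-1}{K-1}\Big\rfloor,\qquad \lambda_a=2\rho\cos\phi_a .
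\end{equation}
The law $\Pl_\rho$ is generated in four steps.
\begin{enumerate}
\item Split the nodes uniformly at random into groups, whose sizes are fixed multiples of $K$ between $n^{1/6}$ and $3n^{1/6}$. In each group, independently, choose labels $z_i\in\{1,\dots,K\}$ uniformly subject to all labels being equally frequent. The resulting cluster matrix $X_0$ is uniform. The groups are only a device for the analysis.
\item Let $V\in\reals^{n\times r}$ have as its $i$th row the vector $v_{z_i}$, followed by $r-K+1$ independent uniform signs. The columns of signs are the decoys.
\item Call $V$ \emph{regular} if all entries of $V^TV-nI$ are at most $s^4\sqrt n$ in absolute value. Put $U=V(V^TV)^{-1/2}$ if $V$ is regular, and $U=0$ otherwise. Let
\[
 P=UU^T,\qquad M=\sqrt n\,U\diag(\lambda_1,\dots,\lambda_r)U^T .
\]
\item Draw $A^0\sim G(n,q)$ independently, and let $W_e=(A^0_e-q)/\sigma$ and $W_{ii}=0$. Set
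\[
 Y=M+\rho\,(I-P)W(I-P).
\]
Given $Y$, include each pair $e$ in the graph $\At$ independently, with probability $q+\sigma Y_e$ clipped to $[0,1]$.
\end{enumerate}
The intuition for \eqref{eq:angles} is that projecting $r$ dimensions out of a Wigner matrix removes spectral mass $r$, distributed according to the arcsine law. The eigenvalues $\lambda_a$ put back a discretization of that law, and the communities take the top position.

\begin{thm}\label{thm:quiet}
Under \eqref{eq:regime}, $\Adv_D(\Pl_\rho;q)=1+o(1)$.
\end{thm}

We prove this in Section~\ref{sec:proof:quiet}. Give the space of symmetric matrices the inner product $S\cdot S'=\frac12\tr(SS')$ and the norm $|S|$. Then $S_e$ and $S_{ii}/\sqrt2$ are orthonormal coordinates, and
\[
 \Pi S=PS+SP-PSP
\]
defines an orthogonal projection. We have $Y=\rho W+B$ with $B=M-\rho\,\Pi W$, so the edge probabilities before clipping are
\begin{equation}\label{eq:edgeprob}
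 q+\sigma Y_e=\rho A^0_e+(1-\rho)q+\sigma B_e .
\end{equation}
By Hoeffding's inequality, $V$ is regular with probability at least $1-e^{-s^5}$. In that case $\sqrt n\,U=V\big(I+\Ot(n^{-1/2})\big)$. Since each row of $V$ has squared norm $r$, we always have $P_{ii}\le2r/n$.

\begin{lem}\label{lem:entries}
Clipping occurs with probability at most $e^{-\sqrt d}$. Moreover, w.h.p.
\[
 \max_e\Big|B_e-\frac{2\rho}{\sqrt n}\big(K[X_0]_e-1\big)\Big|=O\Big(\sqrt{\frac{r\log n}{n}}\Big).
\]
\end{lem}
\begin{proof}
For $e=\{i,j\}$ we have $\Pi_{ee}\le P_{ii}+P_{jj}\le4r/n$. Since $\Pi$ is a projection, both $\sum_f\Pi_{ef}^2$ and $\max_f|\Pi_{ef}|$ are at most $4r/n$. As $|W_f|\le1/\sigma$, Bernstein's inequality gives
\begin{equation}\label{eq:bern}
 \pr\big(|(\Pi W)_e|>y\big)\le2\exp\Big(-\frac{ny^2}{Cr(1+y/\sigma)}\Big).
\end{equation}
By \eqref{eq:edgeprob}, there is no clipping if $|B_e|\le(1-\rho)\sigma$ for all $e$. Since $|M_e|\le4r/\sqrt n=o(\sigma)$, the first claim follows from \eqref{eq:bern} with $y=(1-\rho)\sigma/2$.

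For regular $V$ we have $M_{ij}=n^{-1/2}\sum_a\lambda_aV_{ia}V_{ja}+\Ot(1/n)$. The first $K-1$ terms of the sum add up to $2\rho(K[X_0]_{ij}-1)$. By Hoeffding's inequality, the others add up to $O(\sqrt{r\log n})$ for all $i\ne j$, w.h.p. Now apply \eqref{eq:bern} with $y$ a large multiple of $\sqrt{r\log n/n}$.
\end{proof}

\begin{rem}[Certification]
For every $K\ge2$ allowed by \eqref{eq:regime}, we have $\val_q(\At,X_0)=2\rho(1-1/K)+o(1)$ w.h.p. Indeed, write $KX_0=V_0V_0^T+\onem$, where $V_0$ consists of the first $K-1$ columns of $V$. Then $(I-P)V_0=0$, so $\tr(V_0^TYV_0)=(2\rho+o(1))(K-1)n^{3/2}$. Second moment bounds show that $\onev^TY\onev$, $\tr(Y)$ and the sampling error in step~4 are negligible. The spectral upper bound on $\max_X\val_q$ in $G(n,q)$ is $2(1-1/K)+o(1)$, and $\rho$ may be arbitrarily close to one. Theorem~\ref{thm:quiet} thus gives low-degree evidence that no smaller bound can be certified efficiently. For $K=2$ this is minimum bisection. Replacing $M$ by $-M$ leaves the proof of the theorem unchanged and gives maximum cut.
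\end{rem}

\subsection{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:opt}: the adversary}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $c=c_0/3$. Choose $\epsilon>0$ such that $\lambda'=(1+2\epsilon)\lambda<2$, and put
\[
 \rho=\lambda'/2,\qquad L=\Big\lceil\frac{3\log K}{\log(1/\rho)}\Big\rceil,\qquad \qb=q-\epsilon(p-q).
\]
By \eqref{eq:gap}, $p-q=o(q)$. Let $\Pl$ be the law $\Pl_\rho$ constructed with $\qb$ in place of $q$, and let $\bar\sigma^2=\qb(1-\qb)$. Since $r^2\rho^L\to0$, condition \eqref{eq:regime} holds, and (b) follows from Theorem~\ref{thm:quiet}.

The lower bound on $K$ gives $r\log n=o(K^2)$. Lemma~\ref{lem:entries} and \eqref{eq:gap} therefore show that, w.h.p.\ and uniformly in $e$,
\begin{equation}\label{eq:drift}
 \bar\sigma B_e=(p-q)\big((1+2\epsilon)[X_0]_e+o(1)\big).
\end{equation}
Let $\xi_e$ be independent and uniform on $[0,1]$, and define
\begin{align*}
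 \At_e&=1\big\{\xi_e\le\rho A^0_e+(1-\rho)\qb+\bar\sigma B_e\big\},\\
 A_e&=1\big\{\xi_e\le\rho A^0_e+(1-\rho)\qb+(p-q)([X_0]_e+\epsilon)\big\}.
\end{align*}
Then $\At$ has law $\Pl$. The thresholds in the second line lie in $[0,1]$. Given $X_0$, the $A_e$ are independent with means $q+(p-q)[X_0]_e$, so $A$ follows the planted partition model. On the event \eqref{eq:drift}, $\At$ is a monotone modification of $A$. The adversary draws $\At$ from its conditional law given $(A,X_0)$, and returns it if it is a monotone modification. Otherwise it returns $A$. This proves (a).

For (c), use the decomposition
\[
 \At_e-\qb=\rho(A^0_e-\qb)+(\At_e-\qb-\bar\sigma Y_e)+\bar\sigma B_e .
\]
Sum it over the pairs with $X_e=1$. The first sum has independent, centered, bounded terms with total variance $O(nd/K)$. By Bernstein's inequality, for fixed $\delta>0$ it exceeds $\delta n\sqrt d$ in absolute value with probability $e^{-\Omega(nK)}$. There are at most $K^n$ cluster matrices, so this sum is uniformly $o(n\sqrt d)$ w.h.p., which proves the claim about $A^0$. Condition on $(V,A^0)$ for which this bound and \eqref{eq:drift} hold. The second sum then also has independent centered terms with total variance $O(nd/K)$, and the same argument applies. By \eqref{eq:drift}, the third sum contributes $\lambda'\ip{X,X_0}/(nm)+o(1)$ to $\val_{\qb}(\At,X)$.
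\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:opt}]
The matrix $Y$ is proportional to $\rho$. Hence, apart from the clipping event, $\Pl_\rho$ is obtained from $\Pl_{\sqrt\rho}$ by resampling each pair with probability $1-\sqrt\rho$. Theorem~\ref{thm:quiet} applies to $\Pl_{\sqrt\rho}$ because $r^2\rho^L\to0$. By the conjecture, no polynomial-time test distinguishes the adversary's output from $G(n,\qb)$ with vanishing error. An algorithm as in (a) would give such a test, by Theorem~\ref{thm:main}(c): accept if it returns a cluster matrix with $\val_{\qb}\ge\epsilon\lambda/2$. Part (b) follows from (a) and Lemma~\ref{lem:monotone}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:quiet}: the low-degree bound}\label{sec:proof:quiet}
By the triangle inequality in \eqref{eq:adv}, we may condition on the groups. We may also ignore clipping. Indeed, $|Y_e|\le n^C$ always and there are at most $n^{2D}$ sets $H$, so by Lemma~\ref{lem:entries} clipping changes the advantage by at most $n^{CD}e^{-\sqrt d}=o(1)$. It remains to bound $\sum_{|H|\le D}(\ex\prod_{e\in H}Y_e)^2$.

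\medskip
\emph{Step 1: a generating function.} The moment $\ex\prod_{e\in H}Y_e$ is the coefficient of $\prod_{e\in H}S_e$ in the power series $\ex\,e^{Y\cdot S}$. We may therefore discard all multiples of $S_e^2$ and of $S_{ii}$, as well as all terms of degree greater than $D$. We write $\equiv$ for equality up to such terms.

Let $\psi(t)=\log\ex\,e^{tW_e}=t^2/2+\sum_{j\ge3}\psi_jt^j$. For complex $|t|\le\sigma/2$ we have $|\ex\,e^{tW_e}-1|\le|t|^2$, and hence $|\psi(t)|\le\sigma^2$. Cauchy's estimate gives
\begin{equation}\label{eq:cumulants}
 \psi_j^2\le4^j(n/d)^{j-2}.
\end{equation}
Averaging over $W$,
\[
 \ex\big[e^{Y\cdot S}\mid V\big]=\exp\Big(M\cdot S+\sum_e\psi\big(\rho S_e-\rho(\Pi S)_e\big)\Big).
\]
Since $\sum_e(S-\Pi S)_e^2=|S|^2-|\Pi S|^2-\frac12\sum_i(S-\Pi S)_{ii}^2$, we obtain
\begin{equation}\label{eq:factor}
 \ex\big[e^{Y\cdot S}\mid V\big]\equiv\Phi\,\exp(h_2+\dots+h_D),\qquad \Phi=\exp\Big(M\cdot S-\frac\beta2|\Pi S|^2\Big),
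\end{equation}
where $h_j$ is homogeneous of degree $j$:
\[
 h_2=-\frac\beta4\sum_i(\Pi S)_{ii}^2,\qquad
 h_j=\psi_j(-\rho)^j\sum_e\Big((\Pi S)_e^j-jS_e(\Pi S)_e^{j-1}\Big)\quad(j\ge3).
\]
The factor $\Phi$ is what Gaussian noise would give, and the $h_j$ are corrections.

For polynomials in the coordinates of $S$, define an inner product by $[S^\alpha,S^{\alpha'}]=\alpha!\,1\{\alpha=\alpha'\}$, and denote its norm by $\|\cdot\|_*$. The sum we must bound is at most the squared $\|\cdot\|_*$-norm of the part of $\ex[\Phi\exp(h_2+\dots+h_D)]$ of degree at most $D$.

If homogeneous polynomials of degree $k$ are identified with symmetric tensors, then $[\cdot,\cdot]$ is $k!$ times the Euclidean inner product. In particular it is invariant under orthogonal changes of coordinates, and
\begin{equation}\label{eq:perm}
 \Big[\prod_{i=1}^k(x_i\cdot S),\ \prod_{i=1}^k(y_i\cdot S)\Big]=\operatorname{per}\big((x_i\cdot y_j)_{i,j}\big).
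\end{equation}
Let $g_0,\dots,g_\ell$ be random homogeneous polynomials of degrees $k_0,\dots,k_\ell$, and let $(g_i')$ be an independent copy of this family. Since symmetrizing a tensor does not increase its norm,
\begin{equation}\label{eq:product}
 \Big\|\ex\prod_ig_i\Big\|_*^2\le\frac{(k_0+\dots+k_\ell)!}{k_0!\cdots k_\ell!}\ \ex\prod_i[g_i,g_i'].
\end{equation}

\emph{Step 2: two independent copies.} Let $V'$ be an independent copy of $V$ with the same groups, and mark with a prime every object built from it. Put $T=V^TV'/\sqrt n$. Let $\Gc$ be the event that $V$ and $V'$ are regular and that
\[
 |T_{ab}|\le s^4,\qquad\Big|\sum_iV_{ia}V_{ia'}V'_{ib}\Big|\le s^4\sqrt n\qquad\text{for all }a,a',b .
\]
Given $V$, each of these sums is a centered linear function of one column of $V'$. Exposing that column one entry at a time gives martingale increments bounded by $Cs^{3/2}$. Azuma's inequality yields
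\begin{equation}\label{eq:bad}
 \pr(\Gc^c)\le e^{-s^5/C}.
\end{equation}

Let $\Phi_k$ be the part of $\Phi$ of degree $k$, and define
\[
 F_k=[\Phi_k,\Phi_k'],\qquad F(t)=\sum_{k\ge0}F_kt^k .
\]
With $x=\beta t$, define $w_{ab}(t)$ by
\begin{equation}\label{eq:w}
 (1-x^2)\big(1-w_{ab}(t)\big)=\big(1-2x\cos(\phi_a+\phi_b)+x^2\big)\big(1-2x\cos(\phi_a-\phi_b)+x^2\big).
\end{equation}
For $t\in[0,1]$ we have $1-w_{ab}(t)\ge(1-\beta)^4$, whatever the angles. By compactness there is $\omega>0$, depending only on $\rho$, such that
\[
 |\beta t|\le1-\omega,\quad-1/\omega\le\re w_{ab}(t)\le1-\omega\qquad\text{on }\Omega:=\{t\in\mathbb C:\operatorname{dist}(t,[0,1])\le\omega\}.
\]
The next three lemmas are proved in Appendices~\ref{app:gauss}--\ref{app:corr}.

\begin{lem}\label{lem:gauss}
The series $F(t)$ converges for $|t|<1/\beta$. Uniformly on $\Gc$ and for $t\in\Omega$,
\[
 F(t)=(1+o(1))\,(1-\beta^2t^2)^{-r^2/2}\exp\Big(\frac12\sum_{a,b}w_{ab}(t)T_{ab}^2\Big).
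\]
\end{lem}

\begin{lem}\label{lem:average}
Uniformly over real numbers $w_{ab}\in[-1/\omega,1-\omega]$,
\[
 \ex\Big[\exp\Big(\frac12\sum_{a,b}w_{ab}T_{ab}^2\Big)1_\Gc\Big]\le(1+o(1))\prod_{a,b}(1-w_{ab})^{-1/2}.
\]
\end{lem}

\begin{lem}\label{lem:corr}
On $\Gc$, we have $|[h_j,h_j']|\le\eta^{\,j}$ for $2\le j\le D$, where $\eta=s^Cd^{-1/3}$.
\end{lem}

The first two lemmas give
\begin{equation}\label{eq:Fbound}
 \sup_{t\in\Omega}\ex\big[|F(t)|1_\Gc\big]\le2\omega^{-r^2}.
\end{equation}
At $t=1$ they give much more. Using \eqref{eq:w} and the expansion $-\frac12\log(1-2\beta\cos\phi+\beta^2)=\sum_{k\ge1}\beta^k\cos(k\phi)/k$,
\begin{equation}\label{eq:F1}
 \ex\big[|F(1)|1_\Gc\big]\le(1+o(1))\exp\Big(2\sum_{k\ge1}\frac{\beta^k}{k}\Big(\sum_a\cos k\phi_a\Big)^2\Big)=1+o(1).
\end{equation}
This is where the decoys are used. The inner sum vanishes unless $L$ divides $k$, so the exponent is at most $2r^2\beta^L/(1-\beta)$.

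\medskip
\emph{Step 3: truncating the degree.} The coefficients $F_k$ change sign, and \eqref{eq:Fbound} controls $F$ only near the real segment $[0,1]$. We therefore replace the sharp cutoff at degree $D$ by a cutoff with nonnegative weights.

\begin{lem}\label{lem:truncate}
Let $\ell\ge0$, $J=j_1+\dots+j_\ell\le D$, and $\kappa=\prod_{i=1}^\ell[h_{j_i},h'_{j_i}]$. Then, uniformly in these indices,
\[
 \sum_{k\le D}\ex[F_k\kappa]\le(1+o(1))\,\eta^J+e^{-s^4}.
\]
\end{lem}
\begin{proof}
For $\theta\in(0,1)$, the function $\pi(u)=\log(1-\theta u)/\log(1-\theta)$ is the generating function of a law on the positive integers. For $|u|\le1$, the numerator has imaginary part at most $\pi/2$ in absolute value, and real part in $[\log(1-\theta),\log2]$. We can thus fix $\theta$ close to one, and then $u_0\in(1,1/\theta)$, such that $\pi(u)\in\Omega$ for all $|u|\le u_0$. Both choices depend only on $\rho$.

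Let $N=\lceil s^3\rceil$, and let $\chi_k$ be the probability that the sum of $k$ independent variables with this law is at most $N$. Then $\chi_k=0$ for $k>N$. By Markov's inequality, $\chi_k=1-o(1)$ uniformly for $k\le D$. The sum $\sum_k\chi_kF_k$ equals the sum of the Taylor coefficients of $F(\pi(u))$ up to order $N$. Cauchy's formula for the remaining coefficients gives
\[
 \Big|\sum_k\chi_kF_k-F(1)\Big|\le\frac{u_0^{-N}}{u_0-1}\int_0^1\big|F\big(\pi(u_0e^{2\pi iy})\big)\big|\,dy .
\]
By \eqref{eq:Fbound}, \eqref{eq:F1} and $N\gg r^2$, we conclude that $\ex\big[|\sum_k\chi_kF_k|\,1_\Gc\big]\le1+o(1)$.

Each $\ex[F_k\kappa]$ is nonnegative, being the expected inner product of two independent copies of $\Phi_k\otimes h_{j_1}\otimes\dots\otimes h_{j_\ell}$. Hence
\[
 (1-o(1))\sum_{k\le D}\ex[F_k\kappa]\le\ex\Big[\kappa\sum_{k\le N}\chi_kF_k\Big].
\]
By Lemma~\ref{lem:corr}, the event $\Gc$ contributes at most $(1+o(1))\eta^J$ to the right side. For every $V$, the definitions and \eqref{eq:cumulants} give the crude bounds $\|\Phi_k\|_*\le n^{Ck}$ for $k\le N$ and $\|h_j\|_*\le n^{Cj}$ for $j\le D$. By \eqref{eq:bad} and $\log n\le s$, the event $\Gc^c$ contributes at most $n^{CN}e^{-s^5/C}=o(e^{-s^4})$.
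\end{proof}

\emph{Step 4: conclusion.} Expand the exponential in \eqref{eq:factor} as $\sum_\ell\frac1{\ell!}\sum_{j_1,\dots,j_\ell}h_{j_1}\cdots h_{j_\ell}$. At most $2^D$ index sequences have $J\le D$. For each of them, \eqref{eq:product} and the orthogonality of different degrees give
\[
 \Big\|\sum_{k\le D-J}\ex[\Phi_kh_{j_1}\cdots h_{j_\ell}]\Big\|_*^2\le D^J\sum_{k\le D}\ex[F_k\kappa].
\]
By Lemma~\ref{lem:truncate} and the triangle inequality,
\[
 \Adv_D(\Pl_\rho;q)\le(1+o(1))\exp\Big(\sum_{j\ge2}(D\eta)^{j/2}\Big)+2^DD^{D/2}e^{-s^4/2}+o(1).
\]
For small $c_0$ we have $D\eta\to0$, so the right side is $1+o(1)$. \qed

\section{Weighted networks and a reduction}\label{sec:weighted}
We now give a second argument for the threshold $2$, which does not involve polynomials and covers more values of $K$. In the weighted model one observes
\begin{equation}\label{eq:weighted}
 Y_{ij}=\mu[X_0]_{ij}+W_{ij}\quad(i<j),\qquad\mu=\lambda K/\sqrt n,
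\end{equation}
where the $W_{ij}$ are independent standard normal variables. A monotone adversary may raise weights within communities and lower them between communities. The proof of Theorem~\ref{thm:sdp}(a) applies with $d=n$ and Gaussian tail bounds, so SDP-1 achieves robust exact recovery when $\lambda>2$ and $K\gg\log n$.

Consider the following \emph{mixture problem}. The labels $z_i$ are uniformly random and balanced, and one observes
\begin{equation}\label{eq:mixture}
 x_i=\Gamma\,\big(v_{z_i}+n^{-2}\xi_i,\ g_i\big)\in\reals^N,\qquad i=1,\dots,n .
\end{equation}
Here $\xi_i\in\reals^{K-1}$ and $g_i\in\reals^{N-K+1}$ are independent standard normal vectors, and $\Gamma$ is an unknown invertible matrix. The task is to recover $X_0$. This is a well-separated Gaussian mixture with unknown common covariance. For two components, efficient clustering is conjectured to need about $N^2$ samples \cite{DDW}. For the related problem of finding a vector of density $1/K$ in a subspace of dimension $N\asymp n$, there is low-degree evidence of hardness when $K$ is polynomially smaller than $\sqrt n$ \cite{MW}. The term $n^{-2}\xi_i$ rules out the lattice algorithms of \cite{ZSWB}, which need exponentially small noise.

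\begin{thm}\label{thm:reduction}
Let $\log n\ll K\ll\sqrt n$. Suppose that a polynomial-time algorithm achieves robust exact recovery, either in the model \eqref{eq:weighted} for some $\lambda<2$, or in the graph model with $q=1/2$ for some $\lambda<\sqrt{8/\pi}$. Then for some $\delta>0$, the mixture problem with $N=\lfloor\delta n\rfloor$ can be solved w.h.p.\ in polynomial time.
\end{thm}

Since $\sqrt{8/\pi}>1.59$, the hardness of clustering with linearly many samples already separates robust from ordinary recovery for graphs. The map used in the proof is that of \cite{BKW}. What we add is a monotone coupling of its output with the block model.

\begin{proof}
Fix $\lambda'\in(\lambda,2)$ and $\epsilon=(\lambda'-\lambda)/4$. Let $\delta\in(0,1/2)$ be smaller than the mass that the semicircle law gives to $[\lambda'-\epsilon,\lambda'+\epsilon]$. Draw the eigenvalues $\gamma_1\le\dots\le\gamma_n$ of a matrix from the Gaussian orthogonal ensemble (GOE) with off-diagonal variance one. W.h.p., at least $N$ of them are within $\epsilon\sqrt n$ of $\lambda'\sqrt n$. By eigenvalue rigidity \cite{EYY}, w.h.p.\ all gaps $\gamma_{k+1}-\gamma_k$ are at most $1$, and $\gamma_n-\gamma_1\le5\sqrt n$.

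Let $\Vc\subset\reals^n$ be the column space of the $n\times N$ data matrix, which does not depend on $\Gamma$. Form a symmetric matrix $Y'$ by assigning $N$ eigenvalues from this window to a uniformly random orthonormal basis of $\Vc$, and the remaining eigenvalues to a uniformly random orthonormal basis of $\Vc^\perp$. Run the algorithm on $\widetilde Y=Y'-(2\epsilon\mu/\lambda)\onem$.

In the analysis we may set $\xi_i=0$. W.h.p.\ this moves $\Vc$ by a rotation within $O(n^{-2})$ of the identity, and so moves $Y'$ by $O(n^{-3/2})=o(\mu)$. Let $P=(KX_0-\onem)/n$, which is a projection of rank $K-1$. Then $\Vc$ contains the range of $P$. Given $X_0$ and the eigenvalues, the law of $Y'$ is invariant under conjugation by the group $\mathcal O$ of orthogonal maps that fix this range pointwise.

Put $Z=Y'-\lambda'\sqrt nI$, so that $\|ZP\|\le\epsilon\sqrt n$. We have
\[
 Y'=\lambda'\sqrt nP+(I-P)Y'(I-P)+PZP+(I-P)ZP+PZ(I-P).
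\]
The entries of $PZP$ are at most $\epsilon K/\sqrt n=\epsilon\mu/\lambda$ in absolute value. Each column of $(I-P)ZP$ has norm at most $\epsilon\sqrt K$ and a uniformly random direction in $\ker P$. Its entries are therefore $O(\sqrt{K\log n/n})=o(\mu)$, for all columns w.h.p.

Let $W$ have the same eigenvalues and uniformly random eigenvectors. Then $W$ is a GOE matrix independent of $X_0$. The entries of $W-(I-P)W(I-P)$ are normal with variance $O(K/n)$, so w.h.p.\ they are all $o(\mu)$. It remains to compare the compressions of $Y'$ and $W$ to $\ker P$. Conjugate $W$ by an element of $\mathcal O$ so that the two compressions have the same eigenvectors, in order of increasing eigenvalue. Then conjugate both matrices by a common uniform element of $\mathcal O$. This preserves both marginal laws.

By interlacing, the $k$th eigenvalue of each compression lies in $[\gamma_k,\gamma_{k+K-1}]$. Their differences $\Delta_k$ thus satisfy $\max_k|\Delta_k|\le K$ and $\sum_k|\Delta_k|\le5K\sqrt n$, whence $\|\Delta\|_2\le3Kn^{1/4}$. For a uniform unit vector $u$, the Hanson--Wright inequality shows that $\sum_k\Delta_ku_k^2$ is within $O(\|\Delta\|_2\log n/n)$ of the average $\bar\Delta$, except with probability $n^{-3}$. By polarization, w.h.p.\ for all $i\ne j$,
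\[
 \big[(I-P)(Y'-W)(I-P)\big]_{ij}=-\bar\Delta P_{ij}+O\big(Kn^{-3/4}\log n\big)=o(\mu).
\]
Altogether, w.h.p.\ for all $i\neq j$,
\[
 \big|Y'_{ij}-W_{ij}-(\lambda'/\lambda)\mu[X_0]_{ij}\big|\le2\epsilon\mu/\lambda .
\]
Since $\lambda'-4\epsilon=\lambda$, the matrix $\widetilde Y$ is then a monotone modification of $\mu X_0+W$. As in the proof of Theorem~\ref{thm:main}, the coupling defines an adversary, so the algorithm returns $X_0$ w.h.p.

For graphs, choose $\mu$ such that $\pr(\mu+W_{12}>0)=p$, and keep the pairs with positive weight. This map is monotone and turns \eqref{eq:weighted} into the graph model with $q=1/2$. As $\mu\to0$, the signal strength of the weighted model tends to $\sqrt{\pi/2}$ times that of the graph. The argument above applies equally to a convergent sequence of signal strengths.
\end{proof}

\section{Discussion}\label{sec:discuss}
With many communities, the MLE, the spectral method and SDP-1 succeed for $\lambda>0$, $\lambda>1$ and $\lambda>2$, respectively. Our results indicate that the last threshold is not a defect of a particular relaxation. Every relaxation tolerates monotone changes, and below $\lambda=2$ such changes can erase all low-degree evidence of the communities. The advantage of SDP-1 over SDP-2 observed in \cite{AL} does not affect the asymptotic threshold in this regime.

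The optimality statements are conditional, either on Conjecture~\ref{conj:ld} or on the hardness of the mixture problem. The low-degree bound allows $K$ up to a small power of $d$, which we have not tried to optimize. The reduction allows $K\ll\sqrt n$, but it is sharp only for Gaussian weights, and a sharp reduction for graphs remains open. We also do not determine the robust threshold for partial recovery with a fixed number of communities, which was the setting of \cite{MPW}. Theorem~\ref{thm:quiet} still holds there, but the fluctuations in Lemma~\ref{lem:entries} exceed $p-q$, so our coupling is no longer monotone.

\appendix

\section{Proof of Lemma~\ref{lem:gauss}}\label{app:gauss}
If $U$ or $U'$ is zero, then $F=1$. Otherwise, the singular value decomposition gives orthonormal bases $(y_k)$ and $(y_k')$ of the ranges of $\Pi$ and $\Pi'$ with $y_k\cdot y'_\ell=c_k1\{k=\ell\}$, where $c_k\in[0,1]$. Since $M$ lies in the range of $\Pi$,
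\[
 \Phi=\prod_k\exp\Big(b_k(y_k\cdot S)-\frac\beta2(y_k\cdot S)^2\Big),\qquad b_k=M\cdot y_k,
\]
and similarly for $\Phi'$. The spaces spanned by the pairs $(y_k,y_k')$ are mutually orthogonal, so the inner product factorizes over $k$. Each factor is a generating function of Hermite polynomials. Mehler's formula gives, for $|x|=|\beta t|<1$,
\begin{equation}\label{eq:mehler}
 F(t)=\prod_k(1-x^2c_k^2)^{-1/2}\exp\Big(\frac{2tc_kb_kb_k'-\beta t^2c_k^2(b_k^2+b_k'^2)}{2(1-x^2c_k^2)}\Big).
\end{equation}

Now work on $\Gc$, and let $R=U^TU'$. Then $\sqrt nR=T+\Ot(n^{-1/2})$ and $\|R\|=\Ot(n^{-1/2})$. The columns $u_a$ of $U$ and $u_b'$ of $U'$ span a space $\mathcal E$ of dimension $2r$. The symmetric matrices split orthogonally into $\Sym(\mathcal E)$, $\mathcal E\otimes\mathcal E^\perp$ and $\Sym(\mathcal E^\perp)$. Each part is invariant under $\Pi$ and $\Pi'$. Both projections vanish on the last part, and $M$ and $M'$ lie in the first.

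On $\mathcal E\otimes\mathcal E^\perp$ the projections act as $P\otimes I$ and $P'\otimes I$. The corresponding $c_k$ are the singular values of $R$, each repeated $n-2r$ times. Their contribution to $\log F(t)$ is
\begin{equation}\label{eq:part1}
 \tfrac12x^2n\|R\|_F^2+\Ot(1/n).
\end{equation}

Within $\Sym(\mathcal E)$, the kernels of $\Pi$ and $\Pi'$ are $\Sym(\mathcal E\cap\ker P)$ and $\Sym(\mathcal E\cap\ker P')$. The cosines of the principal angles between these kernels are at most $\|R\|^2$. Two subspaces have the same nonzero principal angles as their orthogonal complements. Hence the two ranges intersect in a space $\Nc$ of dimension $r(2r+1)-r(r+1)=r^2$, and all other $c_k$ in this part are at most $\|R\|^2=\Ot(1/n)$. Let $M_\Nc$ and $M'_\Nc$ be the projections of $M$ and $M'$ on $\Nc$. Using $\sum_kc_kb_kb_k'=M\cdot M'$ and $|M|^2=\Ot(n)$, this part contributes
\begin{equation}\label{eq:part2}
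 -\frac{r^2}2\log(1-x^2)+\frac{2tM_\Nc\cdot M'_\Nc-\beta t^2(|M_\Nc|^2+|M'_\Nc|^2)}{2(1-x^2)}+t\big(M\cdot M'-M_\Nc\cdot M'_\Nc\big)+\Ot(1/n).
\end{equation}

The $r^2$ matrices $N_{ab}=u_au_b'^T+u_b'u_a^T$ lie in $\Nc$, and their Gram matrix is $I+\Ot(1/n)$. They therefore form a nearly orthonormal basis of $\Nc$. Direct calculation gives
\[
 M\cdot N_{ab}=\sqrt n\lambda_aR_{ab},\qquad M'\cdot N_{ab}=\sqrt n\lambda_bR_{ab},\qquad M\cdot M'=\frac n2\sum_{a,b}\lambda_a\lambda_bR_{ab}^2 .
\]
Adding \eqref{eq:part1} and \eqref{eq:part2}, we obtain the claimed formula with error $\Ot(n^{-1/2})$ in the exponent, and with
\[
 w_{ab}(t)=x^2+\frac{2t\lambda_a\lambda_b-\beta t^2(\lambda_a^2+\lambda_b^2)}{1-x^2}-t\lambda_a\lambda_b .
\]
Substituting $\lambda_a=2\rho\cos\phi_a$ gives
\[
 (1-x^2)(1-w_{ab})=(1-x^2)^2-4x(1+x^2)\cos\phi_a\cos\phi_b+4x^2(\cos^2\phi_a+\cos^2\phi_b),
\]
which is the right side of \eqref{eq:w}. \qed

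\section{Proof of Lemma~\ref{lem:average}}\label{app:average}
The matrix $T$ is a sum of at most $n^{5/6}$ independent centered matrices, one for each group, with entries $\Ot(n^{-1/3})$. We have $\ex[V_{ia}V_{ia'}]=1\{a=a'\}$. For $i\ne j$, the moment $\ex[V_{ia}V_{ja'}]$ vanishes unless $a=a'<K$ and the two nodes share a group. In that case it equals $-1/(n_0-1)$, where $n_0$ is the size of the group. It follows that the entries of $T$ are uncorrelated, with variances $1+O(n^{-1/6})$. Expand the logarithmic moment generating function of each group to second order. For complex $\zeta_{ab}$ with $|\zeta_{ab}|\le s^8$, this gives
\begin{equation}\label{eq:mgf}
 \Lambda(\zeta):=\ex\exp\Big(\sum_{a,b}\zeta_{ab}T_{ab}\Big)=\exp\Big(\frac12\sum_{a,b}\zeta_{ab}^2+\Ot(n^{-1/6})\Big).
\end{equation}

Let $g_{ab}$ be independent standard normal variables, and put $\zeta_{ab}=\sqrt{w_{ab}}\,g_{ab}$, which is imaginary when $w_{ab}<0$. Let $\mathcal T$ be the event that $|g_{ab}|\le s^5$ for all $a,b$ with $w_{ab}>0$. Completing the square,
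\[
 \ex_g\Big[e^{\sum\zeta_{ab}T_{ab}}1_{\mathcal T}\Big]=e^{\frac12\sum w_{ab}T_{ab}^2}\prod_{w_{ab}>0}\pr_g\big(|g_{ab}+\sqrt{w_{ab}}\,T_{ab}|\le s^5\big).
\]
This expression is always nonnegative, and on $\Gc$ the product of probabilities is $1-o(1)$. The expectation in the lemma is therefore at most $(1+o(1))\,\ex_g[|\Lambda(\zeta)|1_{\mathcal T}]$.

When all $|g_{ab}|\le s^7$, formula \eqref{eq:mgf} gives $|\Lambda(\zeta)|\le(1+o(1))\exp(\frac12\sum w_{ab}g_{ab}^2)$. The expectation of this exponential is $\prod_{a,b}(1-w_{ab})^{-1/2}$. The remaining values of $g$ have probability at most $2s^2e^{-s^{14}/2}$, and on $\mathcal T$ we have $|\Lambda(\zeta)|\le\Lambda(\re\zeta)\le e^{s^{12}}$. Their contribution is negligible, because $\prod_{a,b}(1-w_{ab})^{-1/2}\ge(1+1/\omega)^{-s^2}$. \qed

\section{Proof of Lemma~\ref{lem:corr}}\label{app:corr}
On $\Gc$, the entries of $P$ and $P'$ are $\Ot(n^{-1})$, and those of $PP'=URU'^T$ are $\Ot(n^{-3/2})$. Let $Z=\Pi\Pi'$. In tensor notation, $\Pi=P\otimes I+I\otimes P-P\otimes P$. Hence $Z$ equals $PP'\otimes I+I\otimes PP'$ plus seven terms in which both factors are among $P$, $P'$ and $PP'$. This has three consequences.
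\begin{itemize}
\item If $e$ and $f$ are disjoint, then $\Pi_{ef}$, $\Pi'_{ef}$ and $Z_{ef}$ are $\Ot(n^{-2})$.
\item For the $O(n^3)$ choices of $e$ and $f$ that intersect, $\Pi_{ef}$ and $\Pi'_{ef}$ are $\Ot(n^{-1})$, and $Z_{ef}=\Ot(n^{-3/2})$.
\item If $e=\{i,k\}$ and $f=\{i,\ell\}$ with $k\ne\ell$, then these three entries equal $P_{k\ell}$, $P'_{k\ell}$ and $(PP')_{k\ell}$, up to $\Ot(n^{-2})$.
\end{itemize}
The entries of $Z$ indexed by diagonal coordinates are also $\Ot(n^{-3/2})$. By \eqref{eq:perm}, $[h_2,h_2']$ is $\beta^2/2$ times the sum of their squares, so it is $\Ot(1/n)$. This proves the case $j=2$.

For $j\ge3$, formula \eqref{eq:perm} expresses $[h_j,h_j']$ as a linear combination, with coefficients at most $\psi_j^2\,j^2\,j!$ in absolute value, of the five sums
\[
 \sum_{e,f}Z_{ef}^j,\quad\sum_{e,f}\Pi_{ef}Z_{ef}^{j-1},\quad\sum_{e,f}\Pi'_{ef}Z_{ef}^{j-1},\quad\sum_eZ_{ee}^{j-1},\quad\sum_{e,f}\Pi_{ef}\Pi'_{ef}Z_{ef}^{j-2}.
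\]
We claim that each is at most $s^{Cj}n^{2-j}$ in absolute value. Up to factors $s^{Cj}$, disjoint pairs contribute $n^{4-2j}$. Intersecting pairs contribute $n^{(7-3j)/2}$ to the first four sums and $n^{(8-3j)/2}$ to the fifth. This proves the claim, except for the fifth sum when $j=3$. That sum equals
\[
 (n-2)\sum_{k,\ell}P_{k\ell}P'_{k\ell}(PP')_{k\ell}+\Ot(1/n),
\]
and
\[
 \sum_{k,\ell}P_{k\ell}P'_{k\ell}(PP')_{k\ell}=\sum_{a,a',b,b'}R_{a'b'}\Big(\sum_kU_{ka}U_{ka'}U'_{kb}\Big)\Big(\sum_\ell U_{\ell a}U'_{\ell b}U'_{\ell b'}\Big).
\]
The three factors on the right are $\Ot(n^{-1/2})$, $\Ot(n^{-1})$ and $\Ot(n^{-1/2})$, where the middle bound uses the last condition in the definition of $\Gc$. The claim follows. Together with \eqref{eq:cumulants} and $j!\le s^j$, it gives $|[h_j,h_j']|\le s^{Cj}d^{\,2-j}\le(s^Cd^{-1/3})^j$. \qed

\section{Proof of Theorem~\ref{thm:sdp}}\label{app:sdp}
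We use the following consequence of \cite[Section~4]{LvHY}. Suppose that a symmetric $n\times n$ matrix has independent centered entries on and above the diagonal, bounded by one, and that the variances in each row sum to at most $v\gg\log n$. Then its norm is at most $(2+o(1))\sqrt v$ w.h.p.

\begin{proof}[Proof of part (a)]
By Lemma~\ref{lem:monotone}, it suffices to consider SDP-2 with input $A$. Let $N=A-\ex[A\mid X_0]$ and $P_0=X_0/m$. Since $mp\le2d/K+\lambda\sqrt d=o(d)$, we have $\|N\|\le(2+o(1))\sqrt d$ w.h.p. By Bernstein's inequality, w.h.p.\ the sum of any row of $N$ over any community is $O(\sqrt{mp\log n}+\log n)=o(\sqrt d)$. Hence all entries of $N-(I-P_0)N(I-P_0)$ are $o(\sqrt d/m)$.

Let $X$ be feasible, and put $\delta=\ip{X_0,X_0-X}$. The constraints imply that $\sum_{i,j}|[X_0]_{ij}-X_{ij}|=2\delta$ and $\tr((I-P_0)X)=\delta/m$. They also give $\ip{A-N,X_0-X}=(p-q)\delta$. Since $(I-P_0)X(I-P_0)\succeq0$ and $(I-P_0)X_0=0$,
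\[
 \ip{A,X_0-X}\ge(p-q)\delta-\|N\|\frac\delta m-o\Big(\frac{\sqrt d}{m}\Big)\delta\ge\frac{\delta\sqrt d}{m}\big(\lambda-2-o(1)\big).
\]
This is positive unless $X=X_0$.
\end{proof}

\begin{proof}[Proof of part (b)]
Couple $A$ with $A^0\sim G(n,q)$ so that $A^0\le A$. It suffices to find $X$, feasible for SDP-1, with $\val_q(A^0,X)$ arbitrarily close to $2$.

Let $H=(A^0-\ex A^0)/\sqrt d$ and $G=(H-z)^{-1}$, for a fixed $z$ in the upper half plane. Since $d\to\infty$, each $G_{ii}$ converges in $L^1$ to the Stieltjes transform $g(z)$ of the semicircle law. For $i\ne j$ we have $G_{ij}=-G_{ii}\sum_{k\ne i}H_{ik}G^{(i)}_{kj}$, where $G^{(i)}$ is the resolvent of the matrix with row and column $i$ removed. This resolvent is independent of row $i$ and has bounded norm. Bernstein's inequality thus gives $\max_{i\ne j}|G_{ij}|=O(\log n/\sqrt d)$ w.h.p.

The matrix $Q=\im G/\im g(z)$ is positive semidefinite and has bounded norm. From $HG=I+zG$ we get, in probability,
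\[
 \frac1n\ip{H,Q}\to\frac{\im(zg(z))}{\im g(z)}=\re z+\im z\,\frac{\re g(z)}{\im g(z)}.
\]
Fix a small $\epsilon>0$, and choose $z$ so that this limit exceeds $2-\epsilon$. W.h.p.\ only $o(n)$ indices have $Q_{ii}>1+\epsilon$. Set their rows and columns to zero, and call the result $Q'$. This is a perturbation of rank $o(n)$ and bounded norm, so it changes $\ip{H,Q}$ by $o(n)$.

Let $P_1=I-\onem/n$ and
\[
 Y=P_1\Big(\frac{Q'}{1+2\epsilon}+\diag(t_1,\dots,t_n)\Big)P_1,
\]
where the $t_i$ are chosen to make $Y_{ii}=1$. The entries of $P_1Q'P_1-Q'$ are $O(n^{-1/2})$. The equations for $t$ therefore read
\[
 (1-2/n)t_i+n^{-2}\sum_jt_j=1-\frac{Q'_{ii}}{1+2\epsilon}+O(n^{-1/2}),
\]
and their solution is positive and bounded. Thus $Y\succeq0$ and $Y\onev=0$. Its off-diagonal entries are $O(\log n/\sqrt d)=o(1/K)$. Consequently $X=(1-1/K)Y+\onem/K$ is feasible for SDP-1. As $H$ has zero diagonal and bounded norm,
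\[
 \val_q(A,X)\ge\val_q(A^0,X)=\frac1n\ip{H,X}\ge\frac{2-\epsilon}{1+2\epsilon}-o(1).
\]
For small $\epsilon$ this exceeds $\val_q(A,X_0)=\lambda+o(1)$.
\end{proof}

\section{Proof of Proposition~\ref{prop:spectral}}\label{app:spectral}
Choose $\epsilon>0$ such that $\theta=\lambda\sqrt{1-\epsilon}>1$, and hold out a random set $\mathcal S$ of $\lfloor\epsilon n\rfloor$ nodes. W.h.p.\ each community has $(\epsilon+o(1))m$ members in $\mathcal S$. Let $B$ be the restriction of $(A-q(\onem-I))/\sqrt{(1-\epsilon)d}$ to the other nodes, and let $U=(u_1,\dots,u_K)$ consist of the normalized community indicators on those nodes. The coupling $A^0\le A$ and the norm bound of Appendix~\ref{app:sdp} give
\[
 \|B-H-\theta UU^T\|=o(1),\qquad\|H\|\le2+o(1)
\]
w.h.p., where $H$ is the centered and equally scaled restriction of $A^0$.

Let $\mathsf m_k$ be the $k$th moment of the semicircle law. For fixed $k$, we claim that
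\[
 \ex\big(u_a^TH^ku_b-\mathsf m_k1\{a=b\}\big)^2=O(K^2/d).
\]
For the diagonal of $H^k$, this follows from the usual bound $\ex([H^k]_{ii}-\mathsf m_k)^2=O(1/d)$. For the off-diagonal part, expand over pairs of open walks in which every edge is used at least twice. Pairs with $v$ vertices and $\ell$ distinct edges contribute $O(K^2n^{v-\ell-2}d^{\,\ell-k})$. This is $O(K^2/n)$ unless the walks span two disjoint trees. In that case each walk uses some edge at least three times, so $\ell\le k-1$. This proves the claim.

Since $K^4\ll d$, it follows that $\|U^TH^kU-\mathsf m_kI\|\to0$ in probability. Expanding powers of $H+\theta UU^T$, we obtain $\|U^Th(B)U-(\int h\,d\nu)I\|\to0$ for every polynomial $h$, and hence for every continuous $h$. Here $\nu$ is the spectral measure of the spike in the rank-one spiked Wigner model. It is supported on $[-2,2]$, apart from an atom of mass $1-\theta^{-2}$ at $\theta+1/\theta$ \cite{BGN}.

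Let $\Uh$ consist of the eigenvectors of $B$ whose eigenvalues exceed a fixed number between $2$ and $\theta+1/\theta$. There are at most $K$ of them, and $U^T\Uh\Uh^TU=(1-\theta^{-2})I+o(1)$ in operator norm. Set to zero the rows of $\Uh$ with squared norm above $K^3/n$. There are at most $m/K$ such rows, so each $\Uh^Tu_a$ changes by $O(K^{-1/2})$.

For $j\in\mathcal S$, let $y_j=\Uh^T(A_{kj}-q)_{k\notin\mathcal S}/\sigma$. Given $\Uh$ and the labels, these vectors are independent, and
\[
 (\ex y_i)^T(\ex y_j)=K\big((\theta^2-1)[X_0]_{ij}+o(1)\big).
\]
For a unit vector $x$, the variable $x^T(y_j-\ex y_j)$ is a sum of independent terms bounded by $K^{3/2}/\sqrt d\le1/K$, with total variance at most $2$. By Bernstein's inequality, it exceeds $t\le K$ with probability at most $e^{-t^2/5}$. A net of the unit sphere shows that $\max_j\|y_j\|_2=O(\sqrt K)$ w.h.p., since $K\gg\log n$. Applying the same tail bound conditionally on one of two vectors, we get
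\[
 y_i^Ty_j=(\ex y_i)^T(\ex y_j)+O(\sqrt{K\log n})\qquad\text{for all }i\ne j\text{ in }\mathcal S
\]
w.h.p. Thresholding these inner products at $K(\theta^2-1)/2$ recovers the partition of $\mathcal S$.

Finally, assign each remaining node $k$ to the part of $\mathcal S$ that maximizes $\sum_j(A_{kj}-q)$, the sum being over that part. For the true parts, these sums have mean $(\epsilon\lambda+o(1))\sqrt d$ in the community of $k$ and mean zero elsewhere. W.h.p.\ they are all within $o(\sqrt d)$ of their means, so every node is assigned correctly. \qed

\end{document}
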